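# Linear, Submodular and Subadditive Secretary Problems on Independence Systems: Tight Information-Theoretic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secretary problems in which $n$ elements arrive in random order and the accepted set must lie in a downward-closed family, called an independence system. On matroids, monotone submodular valuations are now known to have the same worst-case competitive ratio as linear ones. We determine what happens on general independence systems, for algorithms with unlimited computation and oracle queries.

We give an $O(\log n)$-competitive algorithm for every independence system and every non-negative subadditive valuation, monotone or not. This bound is optimal. It improves the $O(\log n\log^2 r)$ bound of Rubinstein and Singla for monotone subadditive valuations, where $r$ is the rank.

In the other direction, for every $\varepsilon\in(0,1)$ and all large $n$, we construct an independence system on which linear valuations admit ratio $1+\varepsilon$, while coverage valuations force ratio $\Omega(\varepsilon^2\log n)$. Hence the largest gap between the submodular and the linear problem on the same constraint is $\Theta(\log n)$.

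## 1 Introduction

The classical secretary problem asks us to pick the best of $n$ candidates who appear in random order, deciding on each one when it appears. One can succeed with probability $1/e$ [8]. Babaioff, Immorlica and Kleinberg [3] allowed several elements to be picked, subject to a combinatorial constraint, with the goal of maximizing their total weight.

Often the value of a set is not a sum of weights. For example, two sensors may watch overlapping regions. This motivates submodular valuations and, more generally, subadditive ones. Ma, Tang and Wang [15] gave constant competitive algorithms for monotone submodular valuations on laminar and transversal matroids. They ended by asking which constraints their approach can handle, and whether the gap between the known linear and submodular results could be closed.

For matroids that gap has since been closed [10, 2]. In this paper we ask whether this reflects a general principle. Are non-linear valuations as easy as linear ones in the worst case over all constraints? Are they as easy on each individual constraint? Up to constant factors, we show that the answers are yes and no.

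Formally, let $\mathcal I$ be a downward-closed family on a set $U$ of $n$ elements. An adversary fixes $f:2^U\to\mathbb R_{\ge0}$, and the elements arrive in uniformly random order. The algorithm knows $n$ and may evaluate $f$ on sets of arrived elements. It accepts or rejects each element on arrival, and its accepted set $\mathrm{ALG}$ must remain in $\mathcal I$. It is *$c$-competitive* for a class of valuations if, for every $f$ in the class,
$$\mathbb E[f(\mathrm{ALG})]\ge \mathrm{OPT}/c,\qquad \mathrm{OPT}=\max_{S\in\mathcal I}f(S).$$
Let $\mathrm{Lin}(\mathcal I)$ and $\mathrm{Sub}(\mathcal I)$ be the infima of the achievable ratios for linear and for monotone submodular valuations when $\mathcal I$ is known. Running time and the number of queries are unrestricted throughout.

**Our contributions.** First, we give an $O(\log n)$-competitive algorithm for all independence systems and all non-negative subadditive valuations (Theorem 8). It needs only an independence oracle on the arrived elements. Linear valuations already require $\Omega(\log n)$ [22], so every class between linear and subadditive has worst-case ratio $\Theta(\log n)$.

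The usual treatment of a subadditive valuation replaces it by a linear lower bound, which can lose a logarithmic factor [5]. We instead use a selection game in which every move must have many alternatives. If this game cannot be won, then the optimal solution is a union of $O(\log n)$ sets of small value. If it can be won, then a winning play can be found online.

Second, for every $\varepsilon\in(0,1)$ and all large $n$, we construct a system with
$$\mathrm{Lin}(\mathcal I)\le1+\varepsilon\qquad\text{and}\qquad \mathrm{Sub}(\mathcal I)=\Omega(\varepsilon^2\log n)$$
(Theorem 12). The hard valuations are weighted coverage functions in which each element covers at most one point. Together the two results give
$$\max_{\mathcal I}\ \mathrm{Sub}(\mathcal I)/\mathrm{Lin}(\mathcal I)=\Theta(\log n).$$
The construction also gives two constraints, each with linear ratio at most $1+\varepsilon$, whose intersection has linear ratio $\Omega(\varepsilon^2\log n)$.

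**Related work.** Submodular secretary problems were introduced in [4, 11]. Feldman and Zenklusen [10] proved $\mathrm{Sub}=O(\mathrm{Lin}^2)$ on matroids. The matroid secretary conjecture was proved in 2026; see Singla [20] and Abdi et al. [1]. The ratio $e$ is now known for monotone submodular valuations on every matroid [2]. Feldman, Svensson and Zenklusen [9] showed how to combine certain algorithms for single matroids into algorithms for their intersection.

For linear valuations on general independence systems, the lower bound in [3] is $\Omega(\log n/\log\log n)$. Rubinstein [17] gave an $O(\log n\log r)$ upper bound, where $r$ is the largest size of a feasible set. Rubinstein and Singla [19] recently improved it to $O(\log n)$, and Zhang [22] proved a matching lower bound. For monotone subadditive valuations, the best earlier bound we know of is $O(\log n\log^2r)$ [18], also with unlimited computation. Polynomially many value queries cannot give a polylogarithmic ratio for that class [4].

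We use several earlier ideas. Making short phases precede long ones follows the big-decisions-first principle of [19]. Exposing the order backwards is due to Kesselheim et al. [13]. The comparison of useful elements inside and outside a sample parallels the analysis of simulated greedy [15]. Correa and Cristi [7] used a fixed-point argument to avoid the logarithmic loss for subadditive valuations in a different online problem. Layered codes that record prefixes of earlier choices come from Zhang's lower bound [22]. Our addition there is to make such a system easy for every linear valuation while keeping it hard for coverage.

**Structure.** Section 2 contains preliminaries and the selection game. Section 3 analyzes a stochastic process that is the building block of the algorithm. Section 4 proves the upper bound and Section 5 the separation. Section 6 concludes.

## 2 Preliminaries

### 2.1 Valuation functions

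A function $f:2^U\to\mathbb R_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *subadditive* if $f(A)+f(B)\ge f(A\cup B)$ for all $A,B$. Non-negative submodular functions are subadditive. We call the members of $\mathcal I$ *independent*, and write $A+e$ for $A\cup\{e\}$.

An algorithm that rejects the first $\mathrm{Binom}(n,p)$ arrivals obtains a sample containing each element independently with probability $p$. Given the sample, the other elements arrive in uniformly random order.

### 2.2 Probabilistic tools

We use the Chernoff–Hoeffding bounds, for independent sums and for sampling without replacement [12].

Let $\eta_i$ be finitely many adapted indicators, with conditional means $\pi_i$ given the past. For every real $\lambda$, the process $\exp(\lambda\sum\eta_i-(e^\lambda-1)\sum\pi_i)$ is a supermartingale. Taking $\lambda=\pm1$ gives
$$\Pr\Big[\sum\eta_i\ge4x,\ \sum\pi_i\le x\Big]\le e^{-2x},\qquad \Pr\Big[\sum\eta_i\le x,\ \sum\pi_i\ge10x\Big]\le e^{-5x}.\tag{1}$$

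We also use Talagrand's convex distance inequality [21] in the following form. Let $\mathcal A,\mathcal B$ be events in a finite product probability space. Suppose that each $y\in\mathcal A$ has a vector $\alpha\ge0$ with $\|\alpha\|_2\le\rho$ such that $\sum_{i:y_i\ne y'_i}\alpha_i\ge1$ for all $y'\in\mathcal B$. Then
$$\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-1/(4\rho^2)}.\tag{2}$$

### 2.3 The selection game

**Definition 1.** A *position* is a pair $(A,b)$, where $A\subseteq U$ and $b\ge0$ is an integer. Its *size* is $|A|+b$. If $b\ge1$, each $e\notin A$ is a *move*, leading to $(A+e,b-1)$.

Fix a family $\mathcal G$ of sets called *goals*, a set $X\subseteq U$, and a real *width* $d>0$. The position $(A,b)$ is *$(X,d)$-winning for $\mathcal G$* if $A\in\mathcal G$, or if at least $d$ moves in $X$ lead to $(X,d)$-winning positions.

Moves preserve size. The following facts are immediate by induction on $b$.

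- **(P1)** A winning position stays winning if $\mathcal G$ or $X$ grows, or if $d$ decreases.
- **(P2)** Whether $(A,b)$ is winning depends only on $d$, on $X\setminus A$, and on the goals between $A$ and $A\cup X$ with at most $|A|+b$ elements. If it is winning, some goal contains $A$.
- **(P3)** If $|X\setminus X'|\le\Delta<d$, every $(X,d)$-winning position is $(X',d-\Delta)$-winning.

**Lemma 2.** Fix $\mathcal G$, $X$ and integers $d,s\ge1$, with $n\ge2$. Let $X'\subseteq X$ be random. Suppose that each $d$-subset of $X$ has fewer than $d'$ elements in $X'$ with probability at most $\pi$. Then, with probability at least $1-n^{2s}\pi$, every $(X,d)$-winning position of size at most $s$ is $(X',d')$-winning.

*Proof.* There are at most $(n+2)^s\le n^{2s}$ positions of size at most $s$. For each winning one whose set is not a goal, fix $d$ winning moves. With the stated probability, each of these sets of moves has at least $d'$ elements in $X'$. Now use induction on $b$. ∎

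## 3 A simple stochastic process

The algorithm will judge positions using a pool of rejected elements. A position that is winning within the pool might have no good moves outside it. We show that this cannot persist if the pool keeps growing.

Fix a set $V$ of $N\ge16$ elements, a goal family on $V$, and integers $s\ge1$ and $1\le D\le N/8$. Let $x_1,\dots,x_N$ be a uniformly random order of $V$. Put $M=\lfloor N/4\rfloor$ and $X_t=\{x_1,\dots,x_t\}$, and let $R$ be the set of the last $M$ elements.

Call a position *$t$-winning* if it is $(X_t,D)$-winning. Let $\Gamma_t(P)$ be the set of moves in $V\setminus X_t$ that lead from $P$ to a $t$-winning position.

A *trajectory* is a sequence $P_M,\dots,P_{2M-1}$ of positions of size at most $s$ whose sets are not goals. Each position must equal the previous one or follow from it by one move. The trajectory is *consistent* if every $P_t$ is $t$-winning.

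**Proposition 3.** With probability at least $1-N^{2s+1}e^{-D/1280}$, both of the following hold.

1. Every $(V,8D)$-winning position of size at most $s$ is $M$-winning.
2. Every consistent trajectory satisfies $\sum_{t=M}^{2M-1}|\Gamma_t(P_t)\cap R|\ge DN/500$.

*Proof.* Since $M\ge N/5$, a set of $8D$ elements has fewer than $D$ in $X_M$ with probability at most $e^{-D/10}$. By Lemma 2, part 1 fails with probability at most $N^{2s}e^{-D/10}$.

A trajectory is specified by its final position and the times at which its elements entered. So there are at most $(NM+2)^s\le N^{2s}$ trajectories. Fix one, and write $\Gamma_t=\Gamma_t(P_t)$.

For each $t$, choose a $D$-subset $B_t\subseteq X_{t+1}$ as a function of the unordered set $X_{t+1}$. If $P_t$ is $(t+1)$-winning, let $B_t$ consist of winning moves; these exist because the set of $P_t$ is not a goal. Otherwise choose $B_t$ arbitrarily.

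Expose the order backwards. The events $x_{t+1}\in B_t$ are independent and have probabilities $D/(t+1)\ge D/(2M)$. Hence at least $D/4$ of them occur, except with probability $e^{-D/16}$.

If the trajectory is consistent and $x_{t+1}\in B_t$, then the move $x_{t+1}$ leads to a $(t+1)$-winning position. That position already contains $x_{t+1}$, so it is $t$-winning by (P2). Thus $x_{t+1}\in\Gamma_t$.

Now expose the order forwards. The event $x_{t+1}\in\Gamma_t$ has conditional probability at most $2|\Gamma_t|/N$. Apply (1) with $x=D/16$. Outside a further event of probability $e^{-D/8}$, consistency implies
$$\sum_t|\Gamma_t|\ge DN/32.$$
The terms smaller than $D/32$ contribute at most $DN/128$ to this sum.

Given $X_t$, the set $R$ is a uniform $M$-subset of $V\setminus X_t$. So if $|\Gamma_t|\ge D/32$, then $|\Gamma_t\cap R|\ge|\Gamma_t|/10$ except with probability $e^{-D/1280}$. When this holds for all $t$, the sum in part 2 is at least $3DN/1280\ge DN/500$.

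The total failure probability is at most $N^{2s}(M+3)e^{-D/1280}$. ∎

## 4 General independence systems

Let $C$ be a sufficiently large absolute constant, and assume that $n$ is large. Let $\Lambda$ be the least power of two that is at least $C\ln n$. Set
$$k=\lceil\log_2n\rceil,\qquad m_j=2^j\Lambda,\qquad d_j=2^{-14}m_j .$$

We play the game in $k$ phases, with at most $2^j$ moves in phase $j$. A *board in $X$* is a sequence $T=(T_1,\dots,T_k)$ of subsets of $X$ with $|T_j|\le m_j$. Given a target $\theta>0$ and widths $c=(c_j)$, define
$$\begin{aligned}\mathcal W_k(T,c)&=\{A\in\mathcal I: f(A)\ge\theta\},\\ \mathcal W_{j-1}(T,c)&=\{A:(A,2^j)\text{ is }(T_j,c_j)\text{-winning for }\mathcal W_j(T,c)\}.\end{aligned}$$
The family $\mathcal W_j$ depends only on the $T_h$ and $c_h$ with $h>j$. By (P2), all its members are independent.

**Roadmap.** We first show that, unless a singleton is valuable, the game can be won on some board with $\theta=\Omega(\mathrm{OPT}/\log n)$. We then show that one sample can certify, throughout the algorithm, that the remaining phases can be won. The bounds on $|T_j|$ are needed for this step. Finally, Proposition 3 lets us play each phase within a $1/k$ fraction of the time.

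### 4.1 A winning board exists

We need a simple inequality of the type studied by Carlen, Lieb and Loss [6].

**Lemma 4.** Let $(\xi_1,\dots,\xi_\ell)$ be a uniformly random zero–one vector with exactly one $1$. For all $g_i:\{0,1\}\to\mathbb R_{\ge0}$,
$$\mathbb E\prod_i g_i(\xi_i)\le\prod_i\big(\mathbb E\,g_i(\xi_i)^2\big)^{1/2}.$$

*Proof.* Separate the non-decreasing functions from the others and apply Cauchy–Schwarz. It remains to prove $\mathbb E\prod h_i(\xi_i)\le\prod\mathbb E\,h_i(\xi_i)$ when the $h_i\ge0$ are all monotone in the same direction.

By continuity and scaling, take $h_i(0)=1$ and $h_i(1)=1+y_i$. The claim becomes $1+\sum y_i/\ell\le\prod(1+y_i/\ell)$. This holds by induction, since the $y_i$ have a common sign and are at least $-1$. ∎

**Lemma 5.** Let $f$ be non-negative and subadditive, and let $O\in\mathcal I$ be nonempty. Suppose that $f(\{e\})<\theta$ for all $e\in O$, and $f(O)\ge2049\Lambda\theta$. Then $\emptyset\in\mathcal W_0(T,d)$ for some board $T$ in $O$.

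*Proof.* Suppose not. We will write $O$ as a union of at most $2049\Lambda$ sets of value less than $\theta$, contradicting subadditivity. Put $\beta=2^{-10}$ and $\ell=\Lambda/\beta$.

**Runs.** A *schedule* $\sigma$ either leaves $e\in O$ unscheduled or gives it a slot $\sigma_e=(j,t)\in[k]\times[n^2]$. We call $j$ the phase and $t$ the sweep.

Given $\sigma$, a board $T$ in $O$, and an *offered set* $S\subseteq O$, a *run* builds a set $A$, starting from $\emptyset$. It visits all triples $(j,t,e)$ in lexicographic order, and begins phase $j$ in position $(A,2^j)$.

At any moment of phase $j$, an element is *dangerous* if it is a move in $T_j$ leading to a position that is $(T_j,d_j)$-winning for $\mathcal W_j(T,d)$. At $(j,t,e)$ the run makes the move $e$ if all of the following hold:

- $\sigma_e=(j,t)$ and $e\in S\cap T_j$;
- the phase has moves left;
- $e$ is not dangerous.

The initial position is not winning, and the run never moves to a winning position. In particular, it ends phase $j$ with $A\notin\mathcal W_j(T,d)$, so the next phase also starts in a position that is not winning. Consequently fewer than $d_j$ elements are dangerous at any moment of phase $j$, and the final set has $f(A)<\theta$.

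Let $S$ contain each element independently with probability $1/\ell$. Let $\varphi_e(j,t;\sigma,T)$ be the probability that $e$ is dangerous at $(j,t,e)$ in the run with offered set $S\setminus\{e\}$. This does not depend on $\sigma_e$.

**Choosing a random schedule.** Consider the following finite game.

- Each element $e$ chooses $\sigma_e$. Its payoff is $0$ if it is unscheduled, and $2^j(\beta-\varphi_e(j,t;\sigma,T))$ if it chooses $(j,t)$.
- For each $j$, a further player chooses $T_j\subseteq O$ with $|T_j|\le m_j$. Its payoff is the number of elements of $T_j$ scheduled in phase $j$.

Take a mixed Nash equilibrium [16], and let $\bar\varphi_e(j,t)$ be the expectation of $\varphi_e(j,t;\sigma,T)$ under it. Every slot used by $e$ has $\bar\varphi_e\le\beta$, since payoff $0$ is available.

For $0\le j\le k$, let $E_j$ be the set of elements that, with positive probability, are unscheduled or choose a phase at most $j$. We claim that
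$$|E_j|\le m_j.\tag{3}$$
This is clear for $j=k$. Let $j<k$ and $e\in E_j$. The equilibrium payoff of $e$ is at most $2^j\beta$, so $\bar\varphi_e(j+1,t)\ge\beta/2$ for every $t$. The event $e\notin S$ is independent of all other choices and has probability at least $1/2$. So in the run with offered set $S$, the element $e$ is dangerous at $(j+1,t,e)$ with probability at least $\beta/4$.

On the other hand, the position changes during at most $n$ sweeps. In each other sweep of phase $j+1$, fewer than $d_{j+1}$ elements are dangerous. Summing over the $n^2$ sweeps gives
$$n^2|E_j|\beta/4\le n^2d_{j+1}+n^2.$$
Thus $|E_j|\le8d_{j+1}/\beta=m_j$, proving (3).

By (3), every best response $T_j$ contains all elements that choose phase $j$ with positive probability.

**Fixing the schedule.** For a scheduled element $e$, put $\Phi_e(\sigma)=\mathbb E_T\,\varphi_e(\sigma_e;\sigma,T)$, and condition on $\sigma_e$. Then $\mathbb E\,\Phi_e\le\beta$. Moreover $\Phi_e(\sigma)=\mathbb E_S\,g(S,\sigma)$, where $g(S,\sigma)\in[0,1]$ depends only on the coordinates of $\sigma$ in $S\setminus\{e\}$.

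Color $O$ uniformly at random with $\ell$ colors, and let $S_1,\dots,S_\ell$ be the color classes. Each is distributed like $S$, so
$$\Phi_e-\mathbb E\,\Phi_e=\mathbb E_{\text{coloring}}\ \frac1\ell\sum_{i=1}^{\ell}\big(g(S_i,\sigma)-\mathbb E_\sigma\,g(S_i,\sigma)\big).$$
For a fixed coloring the summands are independent. Jensen's inequality and Hoeffding's lemma give $\mathbb E\,e^{\lambda(\Phi_e-\mathbb E\Phi_e)}\le e^{\lambda^2/(8\ell)}$. Therefore
$$\Pr[\Phi_e>2\beta]\le e^{-2\beta^2\ell}<1/n .$$
Fix a schedule in the support of the equilibrium with $\Phi_e\le2\beta$ for all scheduled $e$.

Call a scheduled element *blocked* if, at its slot, it is dangerous or the phase has no moves left. By (3), the expected number of offered elements scheduled in phase $j$ is at most $m_j/\ell=\beta2^j$. By Markov's inequality, each scheduled element is therefore blocked with probability at most $3\beta\le2^{-8}$, over $T$ and $S$. A scheduled element that is offered and not blocked is taken.

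**Covering $O$.** We perform $2\ell$ runs with this schedule in parallel. Their boards are drawn independently from the equilibrium, but their offers are coupled.

At the slot of an element, suppose that it is unblocked in at least $\ell$ runs. Choose $\ell$ of these runs and offer it to exactly one of them, uniformly at random. Offer it to each remaining run independently with probability $1/\ell$. If it is unblocked in fewer than $\ell$ runs, make all its offers independently with probability $1/\ell$. In either case, each run gets the offer with conditional probability $1/\ell$.

Fix a scheduled element $e$ and a set $I$ of $\ell$ runs. Let $Q_i$ be the probability that $e$ is blocked in a single run with independent offers, given the board of run $i$ and its offers so far. By Lemma 4, $\prod_{i\in I}Q_i^{1/2}$ is a supermartingale.

Initially the $Q_i$ are independent with means at most $2^{-8}$. At the end they indicate whether $e$ is blocked. Hence $e$ is blocked in all runs of $I$ with probability at most $2^{-4\ell}$.

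There are at most $n2^{2\ell}$ choices of $e$ and $I$, and $n2^{-2\ell}<1$. So in some outcome every scheduled element is unblocked in at least $\ell$ runs, and is taken by one of them.

By (3), at most $m_0=\Lambda$ elements are unscheduled. Their singletons and the $2\ell=2048\Lambda$ final sets have union $O$, and each has value less than $\theta$. ∎

### 4.2 Testing on a sample

Let $H$ contain each element independently with probability $1/4$. For $1\le j<h\le k$, set $\Delta_{j,h}=2^{-(h-j)/4}d_h/200$, and set $\Delta_{0,h}=0$. For $0\le j<h\le k$ and $z\in\{0,1,2\}$, define
$$c^{j,z}_h=\frac{d_h}{8}-2\sum_{0\le i<j}\Delta_{i,h}-z\Delta_{j,h}.$$
Since $\sum_{i\ge1}2^{-i/4}<6$, all these widths are at least $d_h/16$. Note that $c_h^{j-1,2}=c_h^{j,0}$ for $h>j$.

Let $\mathcal P_{j,z}$ be the union of the families $\mathcal W_j(T,c^{j,z})$ over all boards $T$ in $H$. Thus $A\in\mathcal P_{j,z}$ means that the sample certifies that the phases after $j$ can be won from $A$. The family $\mathcal P_{k,z}$ consists of the independent sets of value at least $\theta$.

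**Lemma 6.** There is an absolute constant $\gamma>0$, independent of $C$, such that for all fixed $\theta$, $A$, $j\in[k]$ and $z\in\{0,1\}$,
$$\Pr[A\in\mathcal P_{j,z}]\cdot\Pr[A\notin\mathcal P_{j,z+1}]\le e^{-\gamma m_j}.$$

*Proof.* For $j=k$ the product is zero. Otherwise, let $H$ be a sample with $A\in\mathcal P_{j,z}$, witnessed by a board $T$. Put $\alpha=\sum_{h>j}\mathbf 1_{T_h}/\Delta_{j,h}$.

Suppose $A\notin\mathcal P_{j,z+1}$ for another sample $H'$. By (P1) and (P3), we must have $|T_h\setminus H'|>\Delta_{j,h}$ for some $h>j$. So $H\setminus H'$ has $\alpha$-weight at least $1$. Also
$$\|\alpha\|_2\le\sum_{h>j}\frac{\sqrt{m_h}}{\Delta_{j,h}}\le\frac{1200\cdot2^{14}}{\sqrt{m_j}}.$$
Now apply (2). ∎

**Lemma 7.** Let $\theta_0\ge\mathrm{OPT}/(4098\Lambda)$ be a power of two for which $\emptyset\in\mathcal W_0(T,d)$ on some board $T$. With probability $1-o(1)$, the sample has the following properties.

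1. $|H|\le n/2$.
2. $\emptyset\in\mathcal P_{0,2}$ for the target $\theta_0$.
3. For every power of two $\theta\in[\theta_0,\mathrm{OPT}]$, every $j\in[k]$, and every $A\in\mathcal P_{j-1,2}$ with $|A|\le2^j$, the position $(A,2^j)$ is $(U\setminus H,d_j/32)$-winning for $\mathcal P_{j,2}$.

*Proof.* Part 1 is a Chernoff bound.

In phase $j$ we consider only sets and positions of size at most $2^{j+1}$. There are at most $e^{4m_j/C}$ of each. We will exclude events of probability $e^{-\Omega(m_j)}$, with implied constants independent of $C$. For large $C$, we can therefore take a union bound over these sets and positions, all $j$, and the at most $n$ targets.

For part 2, apply Lemma 2 to each fixed family $\mathcal W_j(T,d)$. Every $(T_j,d_j)$-winning position of size at most $2^{j+1}$ is then $(T_j\cap H,d_j/8)$-winning. Let $T'=(T_j\cap H)_j$. Downward induction on $j$, using (P1) and (P2), shows that each member of $\mathcal W_j(T,d)$ with at most $2^{j+1}$ elements belongs to $\mathcal W_j(T',d/8)$. This gives part 2.

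For part 3, fix $\theta$ and $j$, and define the deterministic family
$$\mathcal P_j^*=\{B:\Pr_H[B\in\mathcal P_{j,1}]\ge1/2\}.$$
By Lemma 6, a set outside $\mathcal P_j^*$ lies in $\mathcal P_{j,0}$ with probability at most $2e^{-\gamma m_j}$. A set in $\mathcal P_j^*$ lies outside $\mathcal P_{j,2}$ with at most the same probability. So we may assume that
$$\mathcal P_{j,0}\subseteq\mathcal P_j^*\subseteq\mathcal P_{j,2}\quad\text{on sets with at most }2^{j+1}\text{ elements}.\tag{4}$$
By Lemma 2, we may also assume the following for the goal family $\mathcal P_j^*$: each $(U,d_j/16)$-winning position of size at most $2^{j+1}$ is $(U\setminus H,d_j/32)$-winning.

Let $A\in\mathcal P_{j-1,2}$ with $|A|\le2^j$. By the definition of the widths, $(A,2^j)$ is $(U,d_j/16)$-winning for $\mathcal P_{j,0}$. By (4), it is so for $\mathcal P_j^*$. It is then $(U\setminus H,d_j/32)$-winning for $\mathcal P_j^*$, and by (4) also for $\mathcal P_{j,2}$. ∎

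### 4.3 The algorithm and its analysis

> **Algorithm POOL.**
>
> 1. Reject the first $\mathrm{Binom}(n,1/4)$ elements, forming $H$. Let $\theta$ be the largest power of two for which $\emptyset\in\mathcal P_{0,2}$. Stop if there is none, or if $|H|>n/2$.
> 2. Put $N=n-|H|$ and $M=\lfloor N/4\rfloor$. Reject the next $2M$ elements, and let $X_t$ be the set of the first $t$ of them. Put $\tau_i=\min\{M+2ki,\,2M\}$ and $A=\emptyset$.
> 3. For $j=1,\dots,k$, start from position $(A,2^j)$ and process the next $\lfloor M/k\rfloor$ arrivals. Accept the $i$-th of them, and make that move, if $A\notin\mathcal P_{j,2}$ and the move leads to a position that is $(X_{\tau_i},d_j/256)$-winning for $\mathcal P_{j,2}$.
> 4. Reject all remaining elements.

Powers of two may have negative exponents. By (P2), the algorithm queries only arrived elements, and $A$ is always independent.

**Theorem 8.** There is an $O(\log n)$-competitive secretary algorithm for every independence system on $n\ge2$ elements and every non-negative subadditive valuation. It uses unlimited computation, and makes value and independence queries only on sets of arrived elements.

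*Proof.* Choose uniformly among three options: accept nothing, run the classical secretary algorithm on the values of the independent singletons, or run POOL.

The first option handles the case in which $\emptyset$ is optimal. Otherwise, let $O$ be an optimal set. Some singleton of $O$ has value at least $\mathrm{OPT}/n$, so the second option handles bounded $n$.

Let $\theta_0$ be the largest power of two that is at most $\mathrm{OPT}/(2049\Lambda)$. If an independent singleton has value at least $\theta_0$, the second option again suffices. Otherwise Lemmas 5 and 7 apply. Condition on a sample $H$ with the properties in Lemma 7. Then POOL chooses $\theta\in[\theta_0,\mathrm{OPT}]$, and the families $\mathcal P_{j,2}$ are fixed.

For each $j$ with $d_j/32\le N$, apply Proposition 3 with
$$V=U\setminus H,\qquad \mathcal G=\mathcal P_{j,2},\qquad s=2^{j+1},\qquad D=d_j/256.$$
For large $C$, the event $\mathcal E$ that all these applications succeed has probability $1-o(1)$. The last $M$ elements, which form $R$, arrive after all phases have ended.

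Suppose that $\mathcal E$ holds and that phase $j$ starts with $A\in\mathcal P_{j-1,2}$. Then $|A|<2^j$, so the starting position is $(V,8D)$-winning by Lemma 7. If $8D>N$, this forces $A\in\mathcal P_{j,2}$, and nothing more is needed. Otherwise the position is $M$-winning by Proposition 3.

Suppose that the phase nevertheless ends with $A\notin\mathcal P_{j,2}$. The position just before its $i$-th arrival is $\tau_{i-1}$-winning, by the acceptance rule. Use this position as $P_t$ for $\tau_{i-1}\le t<\tau_i$. Since $\tau_{\lfloor M/k\rfloor}=2M$, this defines a consistent trajectory.

Let $\pi_i$ be the probability that the $i$-th arrival of the phase is accepted, given $H$ and all earlier arrivals. For $\tau_{i-1}\le t<\tau_i$, every element of $\Gamma_t(P_t)\cap R$ has yet to arrive and would be accepted. Thus $\pi_i\ge|\Gamma_t(P_t)\cap R|/N$. Each $i$ corresponds to at most $2k$ values of $t$, so for large $C$,
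$$\sum_i\pi_i\ge\frac{D}{1000k}=\frac{2^j\Lambda}{2^{22}\cdot1000k}\ge10\cdot2^j .$$

The phase accepts at most $2^j$ elements. By (1), applied without conditioning on $\mathcal E$, the displayed inequality holds with probability at most $e^{-5\cdot2^j}$.

Hence all phases reach their goals with probability at least $1-o(1)-\sum_{j\ge1}e^{-5\cdot2^j}>1/2$. In that case $A\in\mathcal P_{k,2}$, so $f(A)\ge\theta_0=\Omega(\mathrm{OPT}/\log n)$. ∎

## 5 Layered independence systems

We now prove the separation. The notation of this section is independent of Sections 3 and 4. Fix $\varepsilon\in(0,1)$, put $\delta=1/\lceil26/\varepsilon\rceil$, and let $J$ be sufficiently large in terms of $\delta$.

**Roadmap.** The system has $J$ layers. Accepting many elements from one layer restricts the choices in earlier layers, which makes the problem hard. However, each whole layer is also independent. This is of little use for our coverage functions. For a linear valuation it implies that the total weight is at most $J\cdot\mathrm{OPT}$. The code then leaves only a short list of promising solutions, which a sample can compare.

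### 5.1 The construction

For $j\in[J]$, set
$$r_j=2^{J+j},\qquad t_j=\lceil r_j/J\rceil,\qquad s_j=t_j/\delta^2,\qquad q=2^{12J}.$$
The layer $U_j$ consists of all tuples $(j,i,b,a)$ with $i\in[r_j]$, $b\in\{0,1\}^{2J}$ and $a\in[q]$. The union $U$ of the layers has fewer than $2^{16J+1}$ elements.

A *node* $v$ of depth $h\in[J]$ specifies a string $v_{j,i}$ of $h-j$ bits for each $j\le h$ and $i\in[r_j]$. Since $\sum_{j<h}(h-j)r_j\le2r_h$, there are at most $2^{2r_h}$ nodes of depth $h$. For $h'\le h$, truncating the strings to their prefixes gives the *ancestor* $v^{h'}$ of depth $h'$. In particular $v^h=v$.

Each node $u$ of depth $j$ has a *codeword* $C(u)\subseteq U_j$. It contains exactly one element $(j,i,b,a)$ for each pair $(i,b)$. We call $u$ *rich in $Z$* if $|C(u)\cap Z|\ge t_j$. Put $N=2^{6J}$.

**Lemma 9.** The codewords can be chosen so that:

1. distinct nodes $u,u'$ of depth $j$ satisfy $|C(u)\cap C(u')|<t_j$;
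2. for every $Z\subseteq U$ with $|Z|=N$, fewer than $N$ nodes are rich in $Z$.

*Proof.* Choose all the symbols $a$ independently and uniformly. A node of depth $j$ is rich in a fixed set of at most $N$ elements with probability at most $(N/q)^{t_j}\le2^{-6r_j}$.

Codewords have at most $2^{4J}\le N$ elements. So part 1 fails with probability at most $\mu:=\sum_j2^{-4r_j}\le2^{-r_1}$.

For fixed $Z$, nodes are rich independently, and the expected number of rich nodes is at most $\mu$. So at least $N$ are rich with probability at most $\mu^N$. A union bound over $Z$ gives $(2^{16J+1}\mu)^N=o(1)$. ∎

Fix such codewords. For a node $v$ of depth $h$, define
$$K(v)=\bigcup_{j\le h}\{(j,i,b,a)\in C(v^j): b\text{ begins with }v_{j,i}\}.$$
For $j\le h$, we have
$$|K(v)\cap U_j|=r_j2^{2J-(h-j)},\qquad K(v)\cap(U_1\cup\dots\cup U_j)\subseteq K(v^j).\tag{5}$$
In particular $|K(v)|\le2^{4J+1}$.

The *templates* are the sets $K(v)$ and the layers $U_j$. A set belongs to $\mathcal I$ if there is a template $K$ such that, for every $j$, the set has at most $s_j$ elements in $U_j\setminus K$. This family is downward-closed.

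### 5.2 The submodular case

Make each element *active* independently with probability $p=2^{-2J}$. An active element $(j,i,b,a)$ covers the point $(j,i)$, which has weight $1/r_j$. Inactive elements cover nothing. Let $f(S)$ be the total weight covered by $S$.

Write $S^{\rm act}$ for the set of active elements of $S$. Then
$$f(S)\le g(S):=\sum_j\min\{1,\ |S^{\rm act}\cap U_j|/r_j\}.$$

**Lemma 10.** We have $\mathbb E\max_{S\in\mathcal I}f(S)\ge(1-1/e)J$. Every online algorithm that learns each element's activity on its arrival satisfies $\mathbb E\,g(\mathrm{ALG})\le6\delta^{-2}+12$.

*Proof.* For the offline bound, choose strings $b_{j,i}$ layer by layer. The prefixes of the strings chosen before layer $j$ determine a node $u$ of depth $j$. For each $i$, the codeword $C(u)$ has $2^{2J}$ elements with second coordinate $i$. One of them is active with probability at least $1-1/e$. If so, take it and let $b_{j,i}$ be its string. Otherwise choose $b_{j,i}$ arbitrarily. All elements taken lie in the template of the resulting node of depth $J$.

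For the online bound, we may assume that the algorithm is deterministic. Let $\nu(S)=\sum_j|S\cap U_j|/r_j$. By (5), $p\,\nu(K(u))<2$ for every node $u$.

Generate the order by independent uniform times in $[0,1]$, and split this interval into $J$ equal blocks. Call the times *balanced* if $p\,\nu(K(u)\cap B)\le4/J$ for every node $u$ and for the set $B$ of elements of every block. Each element contributes at most $2^{-3J-1}$ to this quantity. So one pair $(u,B)$ fails with probability at most $\exp(-2^{3J}/J)$. There are at most $J^22^{2r_J}$ pairs, and $r_J=2^{2J}$.

Unbalanced times therefore have probability at most $1/J$. Since $g\le J$, they contribute at most $1$ to the expectation. Fix balanced times.

Say that layer $j$ *locks* when the number of accepted elements in it reaches $2s_j+t_j$. At that moment, there may be a node of depth $j$ whose codeword contains all but at most $s_j$ of these elements. If so, call it $u_j$. It is unique by Lemma 9.

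The *current node* is the deepest $u_j$ defined so far. An element is *exposed* if, just before it arrives, there is a current node $u$ and the element lies in $K(u)$. Let $F$ be the set of exposed elements.

The current node changes at most $J$ times, so at most $2J$ pairs of a block and a current node occur. Thus $p\,\nu(F)\le8$. Whether an element is exposed is determined before its activity is seen. Hence
$$\mathbb E\,\nu(F^{\rm act})=p\,\mathbb E\,\nu(F)\le8.$$

Let $K$ be a template witnessing $\mathrm{ALG}\in\mathcal I$. If $K$ is a layer, then $g(\mathrm{ALG})\le1+\sum_js_j/r_j$.

Suppose instead that $K=K(v)$. If layer $j$ locks, then $v$ has depth at least $j$, and $u_j=v^j$. From then on the current node is an ancestor of $v$ of depth at least $j$. By (5), every later element of $K(v)\cap U_j$ is exposed. So at most $3s_j+t_j$ accepted elements of layer $j$ are unexposed.

In both cases,
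$$g(\mathrm{ALG})\le1+\sum_j\frac{3s_j+t_j}{r_j}+\nu(F^{\rm act}).$$
The lemma follows from $t_j\le2r_j/J$. ∎

### 5.3 The linear case

Let $w\ge0$ be arbitrary weights, with ties broken by a fixed order.

> **Algorithm TEMPLATE.**
>
> 1. Reject a sample $H$ of rate $\delta$. Let $\hat Z$ be the set of its $\lfloor\delta N/2\rfloor$ heaviest elements, or all of $H$ if it has fewer.
> 2. The *candidates* are the layers and the templates $K(u)$ with $u$ rich in $\hat Z$.
> 3. For a template $K$, let $\hat S(K)$ consist of $K$ and, for each $j$, all $e\in U_j\setminus K$ such that fewer than $(1-\delta)\delta s_j$ elements of $H\cap(U_j\setminus K)$ are heavier than $e$.
> 4. Choose a candidate $\hat K$ maximizing $w(\hat S(\hat K)\cap H)$. Accept every later element of $\hat S(\hat K)$, provided that independence is preserved.

**Lemma 11.** TEMPLATE obtains expected weight at least $(1-13\delta)\mathrm{OPT}$, even if the elements outside $H$ arrive in adversarial order.

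*Proof.* For a template $K$, let $S^+(K)$ consist of $K$ and the $s_j$ heaviest elements of each nonempty $U_j\setminus K$. Define $S^-(K)$ in the same way with $(1-2\delta)s_j$ elements. Both sets are independent, and
$$w(S^-(K))\ge w(S^+(K))-2\delta\,\mathrm{OPT}.\tag{6}$$

Let $Z$, $Z^-$ and $Q$ be the sets of the $N$, $N/4$ and $t_1$ heaviest elements of $U$, respectively. Let $\mathcal L$ consist of the layers and the templates of nodes rich in $Z$. By Lemma 9, $|\mathcal L|\le N+J$.

**A good template.** We first find $K^*\in\mathcal L$ with
$$w(S^+(K^*))\ge(1-3\delta)\mathrm{OPT}.\tag{7}$$
If an optimal set $O$ is witnessed by a layer, take that layer. Otherwise it is witnessed by some $K(v)$. Let $u=v^j$ be the deepest ancestor with
$$|C(u)\cap Z^-|\ge2t_j/\delta=2\delta s_j,$$
and take $K^*=K(u)$. If there is no such ancestor, take $K^*=U_1$.

The layers are independent, so $w(U)\le J\cdot\mathrm{OPT}$. Each element outside $Z^-$ thus has weight at most $4J\cdot\mathrm{OPT}/N$. This gives
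$$w(K(v)\setminus Z^-)\le2^{4J+1}\cdot4J\cdot\mathrm{OPT}/N\le\delta\,\mathrm{OPT}.$$
Remove $K(v)\setminus Z^-$ from $O$. By (5) and the choice of $u$, at most $(1+2\delta)s_j$ elements remain in each $U_j\setminus K^*$. Hence $(1-\delta)\mathrm{OPT}\le(1+2\delta)w(S^+(K^*))$, which implies (7).

**The sample is accurate.** We claim that the following all hold with probability at least $1-\delta$.

- (a) $H\cap Z^-\subseteq\hat Z\subseteq Z$. In particular, all candidates lie in $\mathcal L$.
- (b) $K^*$ is a candidate.
- (c) $S^-(K)\subseteq\hat S(K)\subseteq S^+(K)$ for all $K\in\mathcal L$.
- (d) $|w(B\cap H)-\delta w(B)|\le\delta^2\,\mathrm{OPT}$ for all $B=S^\pm(K)\setminus Q$ with $K\in\mathcal L$.

For (a), the counts $|H\cap Z|$ and $|H\cap Z^-|$ have means $\delta N$ and $\delta N/4$. For (b), when $K^*=K(u)$, the count $|C(u)\cap Z^-\cap H|$ has mean at least $2t_j$. For (c), consider the numbers of sampled elements among the top $(1-2\delta)s_j$ and the top $s_j$ of $U_j\setminus K$. Their means lie at distance $\delta^2s_j$ on either side of the threshold in step 3. For (d), each $B$ has weight at most $\mathrm{OPT}$. Its elements weigh at most $\mathrm{OPT}/t_1$ each, because $Q$ is independent.

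By the Chernoff–Hoeffding bounds, each of these $O(JN)$ conditions fails with probability at most $2e^{-\Omega(\delta^4t_1)}$. Since $t_1\ge2^J/J$, the claim follows for large $J$.

**The value obtained.** Assume (a)–(d). By (c) and the choice of $\hat K$,
$$w(S^+(\hat K)\cap H)\ge w(S^-(K^*)\cap H).$$
Both $S^+(\hat K)$ and $S^-(K^*)$ contain $Q$. Cancelling $w(Q\cap H)$ and applying (d) gives
$$w(S^+(\hat K))\ge w(S^-(K^*))-2\delta\,\mathrm{OPT}.$$
By (6) and (7), $w(S^-(\hat K))\ge(1-9\delta)\mathrm{OPT}$.

By (c), the set $\hat S(\hat K)$ is independent. So all of $S^-(\hat K)\setminus H$ is accepted, whatever the order. By (d), its weight is at least $(1-11\delta)\mathrm{OPT}-w(Q\cap H)$.

Finally, $\mathbb E\,w(Q\cap H)\le\delta\,\mathrm{OPT}$. The expected weight is therefore at least $\big((1-\delta)(1-11\delta)-\delta\big)\mathrm{OPT}\ge(1-13\delta)\mathrm{OPT}$. ∎

**Theorem 12.** There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1)$ and every $n\ge n_0(\varepsilon)$, some independence system on $n$ elements satisfies
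$$\mathrm{Lin}(\mathcal I)\le1+\varepsilon,\qquad \mathrm{Sub}(\mathcal I)\ge c\,\varepsilon^2\log n.$$
The lower bound holds for weighted coverage functions in which each element covers at most one point. Consequently, the maximum of $\mathrm{Sub}(\mathcal I)/\mathrm{Lin}(\mathcal I)$ over systems on $n$ elements is $\Theta(\log n)$.

*Proof.* Take $J=\lfloor(\log_2n-1)/16\rfloor$, and pad $U$ to $n$ elements with elements that belong to no independent set and are ignored.

Lemma 11 gives the first bound, since $13\delta\le\varepsilon/2$. Value queries reveal only the activities of arrived elements. So averaging over the distribution in Lemma 10 shows that no ratio below $(1-1/e)J/(6\delta^{-2}+12)$ is achievable. The last assertion follows by fixing $\varepsilon$ and using Theorem 8. ∎

### 5.4 Intersection with a partition matroid

**Corollary 13.** For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are an independence system $\mathcal I$ and a partition matroid $\mathcal M$ on $n$ elements with
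$$\mathrm{Lin}(\mathcal I)\le1+\varepsilon,\qquad\mathrm{Lin}(\mathcal M)\le1+\varepsilon,\qquad \mathrm{Lin}(\mathcal I\cap\mathcal M)\ge c\,\varepsilon^2\log n.$$

*Proof.* Let $\mathcal M$ allow $r_j$ elements from each $U_j$, and none of the padding. Kleinberg's algorithm [14] has ratio $1+O(r^{-1/2})$ for choosing $r$ elements. Running it in each layer gives the bound for $\mathcal M$.

Give weight $1/r_j$ to the active elements of $U_j$, and weight $0$ to all others. On sets in $\mathcal M$, this linear valuation equals $g$. The offline solution in Lemma 10 lies in $\mathcal M$, so that lemma gives the last bound. ∎

## 6 Conclusion

With unlimited computation, linear, submodular and subadditive valuations all have worst-case ratio $\Theta(\log n)$ on independence systems. On a single system, however, passing from linear to coverage valuations can cost this entire factor. A constant-factor reduction from submodular to linear secretary problems must therefore use the structure of the constraint.

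Several questions remain. We do not characterize the systems on which the two ratios are within a constant factor. Our separating system uses a random code, and an explicit one would be welcome. We also do not know whether the factor $\varepsilon^2$ in Theorem 12 is necessary.
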